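# Why Does Preconditioning Order the Spectrum of a Learned Feature? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A preconditioner can decide which feature a network learns without changing the loss it reaches. Yoshida and Nitanda made this precise for a ReLU neuron preconditioned by the $p$-th power of the input covariance: the share of sensitivity on the top $k$ eigendirections has a strictly positive derivative in $p$. We give a shorter proof of their full theorem. The derivatives of the individual shares sum to zero and change sign once along the spectrum, so their partial sums are positive and need not be evaluated. Convergence reduces to one scalar autonomous equation. The small-initialization limit reduces to one identity, which also gives its exact rate.

## 1 Introduction

Preconditioning affects the solution that training selects. Wadia et al. (2021) showed that whitening, and related second-order methods, can make useful information in the data unavailable. Amari et al. (2021) showed that in linear regression the benefit of a preconditioner depends on label noise and on the alignment of the signal with the input spectrum.

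Yoshida and Nitanda (2025) proved a feature-selection theorem for a nonlinear model. They train one ReLU neuron with the preconditioner $\Sigma^p$, where $\Sigma$ is the input covariance. Every $p$ leads to the same loss, but a larger $p$ moves the feature toward directions of larger variance. Their proof, the only one we know of, differentiates an implicit equation for an internal clock. It then rewrites the derivative of the cumulative share in terms of weighted averages over two spectral blocks. This raises a question: *can the ordering be seen without carrying out that calculation?*

It can. The logarithmic gain of coordinate $j$ during training is $g_j=\tau\lambda_j^{p+1}$, where $\lambda_j$ is the $j$-th largest eigenvalue and the clock $\tau$ is common to all coordinates. Hence

$$
\frac{\mathrm d}{\mathrm dp}\log g_j=\log\lambda_j+(\text{a number independent of }j).
$$

Whatever that number is, the shares that grow with $p$ come before the shares that shrink. Since the total is fixed, sensitivity moves toward the top of the spectrum.

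**The contributions of this paper are the following.**

- We prove every assertion of the feature-selection theorem under its original hypotheses (Sec. 2.1, Appendix B). Sec. 3 lists the steps of the original proof that are no longer needed.
- We apply the same sign argument to preconditioners that are not covariance powers (Sec. 2.2).
- For completeness, we prove the two accompanying Gram-matrix theorems by one conditioning argument. The test-time theorem needs an additional hypothesis, such as full rank, and we give a counterexample without it (Sec. 2.3).

## 2 Theoretical Analysis

**Setup.** Fix $d\ge2$, an orthogonal matrix $U$, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1>\dots>\lambda_d>0$. The data and their covariance are

$$
\beta\sim\mathcal N(0,I_d),\qquad x=U\Lambda^{1/2}\beta,\qquad y=\|\beta\|^2-d,\qquad \Sigma=U\Lambda U^\top .
$$

For $p\in\mathbb R$, the neuron follows the flow

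$$
\dot w=-\Sigma^p\nabla_w\mathcal L,\qquad \mathcal L=\tfrac12\,\mathbb E\big[(\operatorname{ReLU}(w^\top x)-y)^2\big].
$$

In the coordinates $q=\Lambda^{1/2}U^\top w$, its feature is $\phi_q(\beta)=\operatorname{ReLU}(q^\top\beta)$. All flows start at $q(0)=\varepsilon v$, where $v$ has no zero entry and $0<\varepsilon\|v\|<r_*:=\sqrt{2/\pi}$.

For $q\neq0$ we have $\nabla_\beta\phi_q=q\,\mathbf 1_{\{q^\top\beta>0\}}$ almost surely. The sensitivity shares are therefore

$$
\rho_j:=\frac{\mathbb E[(\partial_{\beta_j}\phi_q)^2]}{\mathbb E[\|\nabla_\beta\phi_q\|^2]}=\frac{q_j^2}{\|q\|^2},\qquad \sum_{j=1}^d\rho_j=1 .
$$

### 2.1 Spectral Bias from a Single Sign Change

**Theorem 2.1** (Theorem 2.3 of Yoshida and Nitanda, 2025).

**(a)** For every $p$, the flow exists for all $t\ge0$, and $q(t)$ converges to a point of norm $r_*$. The loss there is $\min_w\mathcal L=d-1/(2\pi)$.

**(b)** Fix a loss level $\ell$ that is at least $\min_w\mathcal L$ and is below the initial loss. Let $\rho_j(p)$ be the shares when the loss first equals $\ell$, or the limiting shares if $\ell=\min_w\mathcal L$. Then, for every $p\in\mathbb R$,

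$$
\frac{\mathrm d}{\mathrm dp}\sum_{j=1}^k\rho_j(p)>0,\qquad k=1,\dots,d-1 .
$$

**(c)** As $\varepsilon\downarrow0$ with $p$ and $v$ fixed, the limiting shares satisfy $\rho_1(p)\to1$ if $p>-1$, and $\rho_d(p)\to1$ if $p<-1$. For every admissible $\varepsilon$, $\rho_j(-1)=v_j^2/\|v\|^2$.

Appendix B contains the proof.

**Implication 1.** An infinitesimal increase in $p$ raises every share whose eigenvalue lies above a threshold and lowers every share whose eigenvalue lies below it. Part (b) holds wherever the threshold is. The proof also makes (c) quantitative. If $m\in\{1,d\}$ is the selected direction, each other share is asymptotic to $C_j\,\varepsilon^{2-2(\lambda_j/\lambda_m)^{p+1}}$, with an explicit constant $C_j>0$.

### 2.2 Preconditioning beyond Covariance Powers

The sign argument can also compare two preconditioners directly, with no differentiation.

**Proposition 2.2.** Replace $\Sigma^p$ by $U\operatorname{diag}(a_j)U^\top$ in one run and by $U\operatorname{diag}(\tilde a_j)U^\top$ in another, where all $a_j,\tilde a_j>0$. Suppose that $\tilde a_j/a_j$ is strictly decreasing in $j$. Then, at every loss level allowed in Theorem 2.1(b),

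$$
\sum_{j=1}^k\tilde\rho_j>\sum_{j=1}^k\rho_j,\qquad k=1,\dots,d-1 .
$$

Appendix C contains the proof.

**Implication 2.** For $\tilde\delta>\delta\ge0$, the ratio $(\lambda_j+\delta)/(\lambda_j+\tilde\delta)$ is strictly decreasing in $j$. More damping in the preconditioner $(\Sigma+\delta I)^{-1}$ therefore moves the feature toward high-variance directions.

### 2.3 Dependence on the Preconditioned Gram Matrix

This subsection is independent of the preceding two. It concerns a general network $F(W^\top x;\theta)$ with training inputs $X\in\mathbb R^{d\times N}$, labels $Y$, and a test input $x$, drawn from an arbitrary distribution. Put $Z=W^\top X$ and $z=W^\top x$. The empirical loss $L$ is a function of $(Z,\theta,Y)$, and training follows

$$
W^{(t+1)}=W^{(t)}-\eta P^{(t)}\nabla_WL,\qquad \theta^{(t+1)}=\theta^{(t)}-\eta Q^{(t)}\nabla_\theta L,
$$

with $P^{(t)}$ and $Q^{(t)}$ positive semi-definite. Define

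$$
G^{(t)}=X^\top P^{(t)}X,\qquad c^{(t)}=X^\top P^{(t)}x,\qquad \kappa=x^\top P^{(0)}x,
$$

$$
H_t=(G^{(0)},\dots,G^{(t-1)},Y),\qquad K_t=(H_t,c^{(0)},\dots,c^{(t-1)}).
$$

As in Yoshida and Nitanda (2025), $P^{(t)}$ is a measurable function of $X$, and $Q^{(t)}$ is a measurable function of $(Z^{(t)},\theta^{(t)},H_t)$. The initialization is $P^{(0)}$-isotropic: given the data $(X,Y,x)$, the columns of $W^{(0)}$ are independent $\mathcal N(0,\sigma^2P^{(0)})$ vectors, with $\sigma>0$. The vector $\theta^{(0)}$ is independent of $(X,Y,x,W^{(0)})$.

**Theorem 2.3** (cf. Theorems 2.1 and 2.2 of Yoshida and Nitanda, 2025). For every $t\ge1$, the following conditional mutual informations vanish:

$$
I\big((Z^{(t)},\theta^{(t)});X\mid H_t\big)=0,\qquad I\big((z^{(t)},\theta^{(t)});X\mid K_t,\kappa\big)=0 .
$$

If $\operatorname{rank}X=d$ almost surely, then $\kappa$ can be omitted.

Appendix D contains the proof.

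**Implication 3.** The first identity is the training theorem of Yoshida and Nitanda. Their test-time theorem omits $\kappa$ and assumes only $d\le N$. It holds for full-rank data, but Appendix D shows that it can fail otherwise.

## 3 Comparison with the Original Proof

We compare Appendix B below with Appendix D of Yoshida and Nitanda (2025).

### 3.1 On Convergence

The original proof derives an equation for $\|q\|$ whose coefficient is a time-dependent Rayleigh quotient. It bounds $r_*-\|q\|$ between two exponentials and continues the solution inside a compact annulus. It then defines the clock by an integral along that solution and shows that the clock converges.

We construct the solution from the clock. The clock obeys a scalar autonomous equation, whose sign gives existence and convergence together. No estimate is needed.

### 3.2 On Monotonicity

The original proof solves for $\mathrm d\tau/\mathrm dp$ and substitutes the result into the derivatives of the shares. It introduces two weighted block masses $A_H,A_L$ and two weighted block means $\ell_H,\ell_L$ of $\log\lambda_j$. It then reduces the cumulative derivative to

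$$
2\tau\,\frac{A_HA_L}{A_H+A_L}\,(\ell_H-\ell_L).
$$

Our proof replaces this calculation by two cases, according to whether $\rho_k'$ is positive. It never computes $\mathrm d\tau/\mathrm dp$, and it treats intermediate and limiting losses together.

### 3.3 On Small Initialization

The original proof first shows that the clock diverges as $\varepsilon\downarrow0$, by excluding bounded subsequences, and then compares shares. We cancel the clock in the ratio $g_j/g_m$. The resulting identity gives both the limit and its rate.

**Relation to prior work.** The radial form of the loss, the exponential form of the trajectory, and the use of the implicit function theorem for differentiability are all in the original proof. We rederive them. The sign pattern we use can also be read from the original formula for $\rho_j'$, although it is not exploited there. Passing from one sign change to ordered partial sums is the simplest case of the classical cut criterion (Karlin and Novikoff, 1963).

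## 4 Limitation and Future Work

Like the original, our proof needs a loss that depends only on $\|q\|$ and a preconditioner that is diagonal in the covariance eigenbasis. Together with continuous time, these give all coordinates a common clock. We do not know whether a single sign change persists with finite step sizes, finite samples, or several interacting neurons.

## 5 Conclusion

At a fixed loss, the exponent $p$ can only redistribute a fixed total of sensitivity. Raising $p$ changes the logarithmic gains at relative rates that are ordered like the eigenvalues. These two facts force the redistribution toward high variance.

## Appendix A Related Work

**Preconditioning and feature learning.** The model and the statement of Theorem 2.1 are due to Yoshida and Nitanda (2025). Their Gram-matrix theorems extend those of Wadia et al. (2021). Appendix D follows the dependency argument of Wadia et al., whose test-time statement conditions on the joint Gram matrix of training and test inputs. Braun et al. (2026) study how the optimizer interacts with input anisotropy in a different model, phase retrieval.

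**Exponential trajectories and sign changes.** Explicit solutions of nonlinear learning dynamics are familiar from Oja's flow (Yan et al., 1994; Wyatt and Elfadel, 1995). Li et al. (2021) view training from a small initialization as a continuous power iteration, which is the mechanism behind Theorem 2.1(c). Karlin and Novikoff (1963) derive inequalities for signed measures from their patterns of sign changes. We prove the elementary case that we need.

## Appendix B Proof of Theorem 2.1

**The loss.** Rotating $\beta$ preserves its law and the label $y$, so in $\mathcal L$ we may replace $q^\top\beta$ by $\|q\|\beta_1$. The variable $b=\operatorname{ReLU}(\beta_1)$ has moments $\mathbb Eb=r_*/2$, $\mathbb Eb^2=1/2$ and $\mathbb Eb^3=r_*$. Also $\mathbb E[yb]=\mathbb E[b^3-b]=r_*/2$ and $\mathbb Ey^2=2d$. Thus

$$
\mathcal L=\tfrac12\,\mathbb E\big[(\|q\|b-y)^2\big]=d-\frac1{2\pi}+\frac{(\|q\|-r_*)^2}{4}. \tag{1}
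$$

By the chain rule,

$$
\dot q=-\Lambda^{p+1}\nabla_q\mathcal L=h(\|q\|)\,\Lambda^{p+1}q,\qquad h(r):=\frac{r_*-r}{2r}. \tag{2}
$$

**Part (a).** Consider the curve $\gamma(\tau)=\exp(\tau\Lambda^{p+1})\,\varepsilon v$. Its norm has positive derivative in $\tau$ and grows from $\varepsilon\|v\|$ to infinity on $[0,\infty)$. So the curve meets each sphere of radius $R>\varepsilon\|v\|$ at a unique $\tau_R>0$, and $\tau_R$ is differentiable in $p$ by the implicit function theorem.

The function $q(t)=\gamma(\tau(t))$ solves (2) provided that

$$
\dot\tau=h(\|\gamma(\tau)\|),\qquad\tau(0)=0 .
$$

The right side is smooth, positive on $[0,\tau_{r_*})$, and zero at $\tau_{r_*}$. A solution cannot cross an equilibrium, and a bounded monotone solution is global and tends to an equilibrium. Hence $\tau(t)$ exists for all $t\ge0$ and increases to $\tau_{r_*}$. Since (2) is smooth away from the origin, this gives its unique solution from $\varepsilon v$. Thus $q(t)\to\gamma(\tau_{r_*})$, which has norm $r_*$ and minimizes (1).

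**Part (b).** By (1), the level $\ell$ corresponds to one radius $R\in(\varepsilon\|v\|,r_*]$, independent of $p$. The state at that level is $\gamma(\tau_R)$, so

$$
\rho_j=\Big(\frac{\varepsilon v_j}{R}\Big)^2e^{2g_j},\qquad g_j:=\tau_R\,\lambda_j^{p+1}>0 . \tag{3}
$$

Let a prime denote $\mathrm d/\mathrm dp$. Then $\rho_j'=2\rho_jg_j\,(\log g_j)'$ has the sign of

$$
(\log g_j)'=(\log\tau_R)'+\log\lambda_j,
$$

and this quantity is strictly decreasing in $j$. Fix $1\le k<d$.

- If $\rho_k'>0$, then $\rho_1',\dots,\rho_k'$ are all positive, and so is their sum.
- If $\rho_k'\le0$, then $\rho_{k+1}',\dots,\rho_d'$ are all negative. Since the shares sum to one, $\sum_{j\le k}\rho_j'=-\sum_{j>k}\rho_j'>0$.

**Part (c).** Take $R=r_*$ in (3). If $p=-1$, all the $g_j$ are equal, so $\rho_j=v_j^2/\|v\|^2$.

Otherwise let $m=1$ if $p>-1$, and $m=d$ if $p<-1$. For $j\ne m$ we have $g_j=\alpha_jg_m$, where $\alpha_j=(\lambda_j/\lambda_m)^{p+1}\in(0,1)$. Substituting this in (3) gives

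$$
\rho_j=C_j\,\rho_m^{\alpha_j}\,\varepsilon^{2-2\alpha_j},\qquad C_j:=\Big(\frac{v_j}{r_*}\Big)^2\Big(\frac{r_*}{|v_m|}\Big)^{2\alpha_j}.
$$

Since $\rho_m\le1$, each such $\rho_j$ tends to zero as $\varepsilon\downarrow0$. Hence $\rho_m\to1$, and then $\rho_j\sim C_j\,\varepsilon^{2-2\alpha_j}$. $\qquad\blacksquare$

## Appendix C Proof of Proposition 2.2

The derivation of (3) applies to any positive diagonal matrix in place of $\Lambda^{p+1}$. Here it gives $g_j=\tau_R\lambda_ja_j$ and $\tilde g_j=\tilde\tau_R\lambda_j\tilde a_j$. So $\tilde\rho_j-\rho_j$ has the sign of

$$
\log(\tilde g_j/g_j)=\log(\tilde\tau_R/\tau_R)+\log(\tilde a_j/a_j),
$$

which is strictly decreasing in $j$. The differences $\tilde\rho_j-\rho_j$ sum to zero, so the two cases in part (b) of Appendix B apply to them in place of $\rho_j'$. $\qquad\blacksquare$

## Appendix D Proof of Theorem 2.3

Since $\nabla_WL=X(\nabla_ZL)^\top$, the updates give

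$$
Z^{(s+1)}=Z^{(s)}-\eta\,(\nabla_ZL)\,G^{(s)},\qquad z^{(s+1)}=z^{(s)}-\eta\,(\nabla_ZL)\,c^{(s)} .
$$

Iterate these together with the update of $\theta$. Then $(Z^{(t)},\theta^{(t)})$ is a fixed measurable function of $(Z^{(0)},\theta^{(0)},H_t)$, and $(z^{(t)},\theta^{(t)})$ is a fixed measurable function of $(Z^{(0)},z^{(0)},\theta^{(0)},K_t)$.

Given the data, the rows of $[\,Z^{(0)}\ \ z^{(0)}\,]$ are independent centered Gaussian vectors with covariance

$$
\sigma^2\begin{pmatrix}G^{(0)}&c^{(0)}\\ c^{(0)\top}&\kappa\end{pmatrix},
$$

and $\theta^{(0)}$ is independent of them and has a fixed law. The conditional law of $(Z^{(t)},\theta^{(t)})$ given the data therefore depends only on $H_t$. That of $(z^{(t)},\theta^{(t)})$ depends only on $(K_t,\kappa)$. Since $H_t$, $K_t$ and $\kappa$ are functions of the data, both conditional independences follow.

If $\operatorname{rank}X=d$, write $x=Xu$. Then $c^{(0)}=G^{(0)}u$, and

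$$
\kappa=u^\top G^{(0)}u=c^{(0)\top}(G^{(0)})^{+}c^{(0)},
$$

where $+$ denotes the pseudoinverse. So $\kappa$ is a function of $K_t$ and can be omitted. $\qquad\blacksquare$

**A counterexample without full rank.** Take $d=N=2$, identity preconditioners, constant labels, and independent inputs uniform on $\{e_1,e_2,2e_2\}$. Condition on the event that $G^{(0)}$ is the all-ones matrix and $c^{(0)}=0$. This event is a single value of $K_t$, and on it $z^{(t)}=W^{(0)\top}x$. It splits into two cases, each of positive probability.

- If $X=[\,e_2\ \ e_2\,]$, then $x=e_1$, and each entry of $z^{(t)}$ has variance $\sigma^2$.
- If $X=[\,e_1\ \ e_1\,]$, then $x$ is uniform on $\{e_2,2e_2\}$, and each entry has variance $5\sigma^2/2$.

Hence $I\big((z^{(t)},\theta^{(t)});X\mid K_t\big)>0$.
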